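# An Exact Eigenvalue Condition for Nash Equilibrium Seeking by a Common Linear Law, with Application to High-Order Nonlinear Players Over Weight-Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which noncooperative games can be solved when every player feeds its own gradient into the same linear controller, with integral action in the descent direction. The costs are convex in the players' own decisions and the pseudo-gradient is globally Lipschitz, but monotonicity is not assumed. For a continuously differentiable pseudo-gradient, we prove that some such controller stabilizes the Nash equilibrium, at one exponential rate for all linear perturbations of the costs, if and only if the Jacobian eigenvalues stay at a positive distance from $(-\infty,0]$. The stability is then global. We implement the controller by distributed output feedback, at the same rate, for high-order players with unknown Lipschitz dynamics over any strongly connected digraph. We also measure the condition by a margin $\delta\in(0,1]$ and a condition number $\kappa$, where $\delta=1$ is strong monotonicity. For $\delta\le1/4$ and $\kappa\ge2$, the best deterministic dimension-free algorithm needs $\kappa^{\Theta(1/\delta)}$ gradient rounds to halve the error.

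## 1. Introduction

Nash equilibrium seeking is used to coordinate selfish agents in power markets, communication networks and vehicle formations. Each agent knows only its own cost and must reach the equilibrium by local feedback.

Many distributed algorithms are available. For example, [2] combined gradient play with leader-following estimates, [3] gave a passivity-based design, and [4] treated multi-integrator agents. Deng and Luo [1] allowed uncertain high-order nonlinear players, output feedback and weight-unbalanced digraphs. In their algorithms all players apply the same linear controller to their own gradients. The dynamics and the network are thus quite general, while the game must still be strongly monotone.

Monotonicity has been relaxed in several ways. The heavy anchor dynamics of [5] allow hypomonotone games if the product of the hypomonotonicity and inverse Lipschitz constants is below one. First-order methods handle $\rho$-cohypomonotone and weak Minty problems with Lipschitz constant $\theta$ when $\rho\theta<1$ (see [6, 7]). Uniform P-functions give unique equilibria [8], but best-response algorithms require additional conditions [9, 10]. Player-dependent time scales were used in [11, 12]. Higher-order learning can overcome the obstruction to uncoupled dynamics in [13], and [14, 15] established this by local analysis. Newton-type methods [16] need no monotonicity, but they use the Jacobian of the whole game.

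Local analysis suggests a condition on the eigenvalues of the Jacobian. Such conditions usually fail to give global convergence: a vector field whose Jacobian is Hurwitz everywhere can have periodic or unbounded orbits [17, 18]. To our knowledge, no necessary and sufficient condition is known under which an architecture like that of [1] can be made to converge globally.

This paper supplies one. Its contributions are as follows.

- (i) For $C^1$ Lipschitz pseudo-gradients, a common linear law (Definition 2) stabilizes all linear perturbations of the game at a uniform rate exactly when the Jacobian eigenvalues stay away from $(-\infty,0]$. Local and global solvability coincide (Theorem 1). The eigenvalues may have negative real parts.
- (ii) Under a version of this condition that needs no Jacobian, the problem of [1] is solved by distributed output feedback with global exponential convergence (Theorem 2). This covers all Lipschitz uniform P-function games, and also games on which gradient play is unstable for every choice of positive gains.
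- (iii) For $\delta\le1/4$ and $\kappa\ge2$, the dimension-free deterministic gradient complexity is $\kappa^{\Theta(1/\delta)}$ (Theorem 3). For $\delta\le1/20$ and $\kappa\ge8$, the order of our law is minimal among common linear laws up to a factor $O(\log(1/\delta))$ (Theorem 4).

Section 2 gives preliminaries and states the problem. Section 3 presents the algorithms, their analysis and the lower bounds. Section 4 works out two examples, and Section 5 concludes.

## 2. Preliminaries and Formulation

### 2.1. Preliminaries

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, and $DF$ is the Jacobian of $F$. Logarithms are natural. For two points $x,y$, we write $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$.

#### 2.1.1. Graph Theory

The digraph $\mathcal G$ has nodes $1,\dots,N$ with $N\ge2$. Its weights satisfy $a_{ij}>0$ if $i$ receives information from $j\ne i$, and $a_{ij}=0$ otherwise. No balance is assumed. Let $L$ be the Laplacian and $M_j=\operatorname{diag}\{a_{1j},\dots,a_{Nj}\}$.

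**Lemma 1.** *If $\mathcal G$ is strongly connected, then $-(L+M_j)$ is Hurwitz for every $j$.*

Indeed, $L+M_j$ is irreducibly diagonally dominant with positive diagonal, so the theorems of Gershgorin and Taussky apply.

#### 2.1.2. Variational Analysis

**Definition 1.** Let $0<\delta\le1$ and $\omega>0$. A map $F$ of a Euclidean space into itself is *$(\delta,\omega)$-sectorial* if
$$\|\Delta F+\lambda\Delta x\|\ge\delta(\lambda+\omega)\|\Delta x\|\qquad\text{for all }x,y\text{ and all }\lambda\ge0.\tag{1}$$

For linear maps, (1) is the resolvent condition in the theory of fractional powers [19].

**Lemma 2.** *Let $F$ be $\theta$-Lipschitz.*

1. *$F$ is $(1,\omega)$-sectorial if and only if it is $\omega$-strongly monotone.*
2. *If $\|\Delta F+\lambda\Delta x\|\ge\mu\|\Delta x\|$ for some $\mu>0$, all $x,y$ and all $\lambda\ge0$, then $F$ is $(\mu/(3\theta),\theta)$-sectorial.*
3. *If $\|\Delta F\|\ge\omega\|\Delta x\|$ and the angle between $\Delta F$ and $\Delta x$ never exceeds $\pi-\vartheta$, where $\vartheta>0$, then $F$ is $(\sin(\vartheta/2),\omega)$-sectorial.*
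4. *If $F$ is $C^1$, it is sectorial for some $(\delta,\omega)$ if and only if the eigenvalues of $DF(x)$ stay at a positive distance from $(-\infty,0]$, uniformly in $x$.*
5. *If $F$ is sectorial, it is a bijection.*

*Proof.* 1. Strong monotonicity gives (1) by the Cauchy–Schwarz inequality. For the converse, square (1), cancel the terms in $\lambda^2$, divide by $\lambda$ and let $\lambda\to\infty$.

2. Note that $\mu\le\theta$. For $\lambda\le2\theta$ use $\mu\ge\frac{\mu}{3\theta}(\lambda+\theta)$. For $\lambda\ge2\theta$ use $\lambda-\theta\ge(\lambda+\theta)/3$.

3. Vectors $a,b$ at an angle of at most $\pi-\vartheta$ satisfy
$$\|a+b\|^2\ge\sin^2(\vartheta/2)(\|a\|+\|b\|)^2+\cos^2(\vartheta/2)(\|a\|-\|b\|)^2.$$

4. Condition (1) gives $\|(DF(x)+\lambda I)^{-1}\|\le1/(\delta\omega)$, so the distance is at least $\delta\omega$. Conversely, the Jacobians lie in a compact set of matrices with no eigenvalue in $(-\infty,0]$. Hence $\|(DF(x)+\lambda I)^{-1}\|\le1/\mu$ for some $\mu>0$, all $x$ and all $\lambda\ge0$. Hadamard's theorem [20] states that a $C^1$ map of a Euclidean space into itself with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $F+\lambda I$ has a $(1/\mu)$-Lipschitz inverse, and part 2 applies.

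5. By (1) with $\lambda=0$, $F$ is injective with closed range. The range is open by invariance of domain. ∎

### 2.2. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R^m$ to solve
$$\min_{x_i}J_i(x_i,x_{-i}).\tag{2}$$
A Nash equilibrium is a profile at which all $N$ minima are attained. The pseudo-gradient is $F(x)=\operatorname{col}(\nabla_{x_1}J_1(x),\dots,\nabla_{x_N}J_N(x))$. The dynamics of player $i$ are
$$x_i^{(n_i)}=f_i(x_i,\dot x_i,\dots,x_i^{(n_i-1)},w_i)+u_i,\qquad n_i\ge1,\tag{3}$$
where $f_i$ and the constant $w_i$ are unknown, and no derivative of $x_i$ is measured.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $f_i(\cdot,w_i)$ is globally $\ell$-Lipschitz.

**Assumption 3.** Each $J_i$ is continuously differentiable, and convex in $x_i$.

**Assumption 4.** $F$ is $\theta$-Lipschitz and $(\delta,\omega)$-sectorial, with $\kappa:=\theta/\omega\ge1$.

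Under Assumption 3, the Nash equilibria are the zeros of $F$. Under Assumption 4 there is exactly one, denoted by $x^*$.

**Remark 1.** The assumptions of [1] are the case $\delta=1$. In general, (1) says that the equilibrium remains unique, and Lipschitz in linear cost terms, when all players add the same adjustment cost $\frac\lambda2\|x_i\|^2$. By Lemma 2(2), it holds for every Lipschitz uniform P-function, that is, whenever $\max_i\Delta x_i^T\Delta F_i\ge\mu\|\Delta x\|^2$. By Lemma 2(3), it also holds for bi-Lipschitz maps with $\Delta x^T\Delta F\ge-\rho\|\Delta F\|^2$ and $\rho\theta<1$.

To state a necessary condition, we must specify a class of algorithms.

**Definition 2.** A *common linear law* of order $d$ is a real single-input single-output triple $(A,B,C)$ with $A\in\mathbb R^{d\times d}$, such that $A$ is singular and $A-\mu_0BC$ is Hurwitz for some $\mu_0>0$.

The first requirement is integral action. The second says that the law works for a lone player with cost $\mu_0x^2/2$.

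Let $\Gamma_v$ be the game with costs $J_i-v_i^Tx_i$. When every player applies the law to each coordinate of its gradient in $\Gamma_v$, the closed loop is
$$\dot\psi=(I\otimes A)\psi-(I\otimes B)(F(x)-v),\qquad x=(I\otimes C)\psi.\tag{4}$$
Since $A-\mu_0BC$ is invertible, there is a unique $e$ with $Ae=0$ and $Ce=1$. Each Nash equilibrium $\bar x$ of $\Gamma_v$ gives an equilibrium $\bar x\otimes e$ of (4), which we call a *Nash state*.

Gradient play and the heavy anchor dynamics have the form (4). So do the closed loops of [1] when $f_i=0$ and the estimates of the other players are exact.

Our aims are to decide when (4) can be made stable, and then to realize the law with the players (3) over $\mathcal G$.

## 3. Main Results

### 3.1. The Seeking Law

Put $\alpha=\delta/14$, and let $q$ be the least integer with $(1+\alpha)^q\ge5\kappa$. Define
$$\eta_k=\omega(1+\alpha)^{q+1-k},\qquad c_j=\alpha\eta_{j+1},\qquad\gamma=1/c_0,\qquad\sigma=4^{-q-2},\tag{5}$$
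for $1\le k\le q+1$ and $0\le j\le q$. Then
$$\lambda_k:=\sum_{j=k}^qc_j=\eta_k-\omega,\qquad\eta_1\ge5\theta,\qquad\gamma\theta\le3/\delta.$$
Since $\log(1+\alpha)\ge\delta/15$, we also have
$$q\le1+\frac{15}{\delta}\log(5\kappa),\qquad\sigma^{-1}\le64\,(5\kappa)^{21/\delta}.\tag{6}$$

The seeking law, with a gradient error $p$ included for later use, is
$$\dot r=-\gamma\Big(F(r)+\sum_{j=1}^qc_j(r-z_j)+p(t)\Big),\qquad\dot z_j=4^{-j}(r-z_j),\quad1\le j\le q.\tag{7}$$
Each player follows its own gradient and is attracted to averages of its own past over geometrically spaced horizons.

A single such average is the heavy anchor of [5]. Geometric spacing is the standard way to approximate a fractional integrator [21], and *linear* fractional systems of small order are known to tolerate eigenvalues outside a narrow sector [22]. The next lemma gives a global estimate for nonlinear $F$.

**Lemma 3.** *Let $F$ be any map satisfying Assumption 4. Let $p$ be piecewise continuous and right-continuous. For $T>0$ and a solution of (7), put*
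$$P=\|F(r(0))\|+\sum_{j=1}^qc_j\|z_j(0)-r(0)\|+\sup_{0\le t<T}e^{\sigma t}\|p(t)\|.$$
*Then, for $0\le t<T$,*
$$\begin{aligned}
\|\dot r(t)\|&\le6\gamma Pe^{-\sigma t},\\
\|r(t)-z_j(t)\|&\le\big(6\gamma P\,2^j+\|z_j(0)-r(0)\|\big)e^{-\sigma t},\\
\|r(t)-x^*\|&\le\frac{2^{q+4}}{\delta\omega}Pe^{-\sigma t}.
\end{aligned}\tag{8}$$

*Proof.* As in multiplier theory [23], we compare the trajectory with its time shifts. On increments over a given lag, the memory terms act almost as one nonnegative number, which can be used as $\lambda$ in (1). Derivatives below are right derivatives.

*Step 1: a weighted seminorm.* Set $r(t)=r(0)$ for $t<0$, and let
$$y_j(t)=4^{-j}\int_0^\infty e^{-u/4^j}r(t-u)\,du.$$
Then $\dot y_j=4^{-j}(r-y_j)$, and $z_j=y_j+e^{-t/4^j}(z_j(0)-r(0))$ for $t\ge0$. Hence, for all real $t<T$,
$$c_0\dot r+F(r)+\sum_{j=1}^qc_j(r-y_j)+\tilde p=0,\qquad\|\tilde p(t)\|\le Pe^{-\sigma t}.\tag{9}$$
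Here $\tilde p=-F(r(0))$ for $t<0$, and $\tilde p=p-\sum_{j\ge1}c_j(z_j-y_j)$ for $t\ge0$.

Define
$$S=\sup_{s<t<T}\frac{e^{\sigma s}\|r(t)-r(s)\|}{\min\{t-s,\sqrt{t-s}\}}.\tag{10}$$
It is finite because $r$ is bounded and Lipschitz on $(-\infty,T]$. Since $\sigma4^j\le1/16$,
$$4^{-j}\int_0^\infty\sqrt u\,e^{-u/4^j+\sigma u}\,du\le2^j\,\frac{\sqrt\pi}{2}\Big(\frac{16}{15}\Big)^{3/2}\le2^j.$$
Therefore, for $t<T$,
$$\|\dot r\|\le Se^{-\sigma t},\qquad\|r-y_j\|\le2^jSe^{-\sigma t},\qquad\|\dot y_j\|\le2^{-j}Se^{-\sigma t}.\tag{11}$$

*Step 2: long lags.* Let $h=t-s\ge1$, and let $\Delta$ denote the value at $t$ minus the value at $s$. Let $k-1$ be the largest $j\in\{0,\dots,q\}$ with $4^j\le h$. Thus $2^{k-1}\le\sqrt h$, and $\sqrt h<2^k$ unless $k=q+1$. By (9),
$$\Delta F(r)+\lambda_k\Delta r=\sum_{j=k}^qc_j\Delta y_j-\sum_{j=1}^{k-1}c_j\Delta(r-y_j)-c_0\Delta\dot r-\Delta\tilde p.\tag{12}$$
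By (1), the left side has norm at least $\delta\eta_k\|\Delta r\|$. By (11), the right side has norm at most
$$e^{-\sigma s}\Big(Sh\sum_{j=k}^qc_j2^{-j}+2S\sum_{j=0}^{k-1}c_j2^j+2P\Big).$$
For $j\ge k$ we have $c_j\le\alpha\eta_k$. For $j<k$ we have $c_j=\alpha\eta_k(1+\alpha)^{k-1-j}$. Summing the geometric series gives
$$h\sum_{j=k}^qc_j2^{-j}\le2\alpha\eta_k\sqrt h,\qquad2\sum_{j=0}^{k-1}c_j2^j\le\frac{4\alpha\eta_k\sqrt h}{1-\alpha}\le5\alpha\eta_k\sqrt h.$$
Moreover, $\eta_k\sqrt h\ge\eta_k2^{k-1}\ge\eta_1$. Consequently,
$$\frac{e^{\sigma s}\|\Delta r\|}{\sqrt h}\le\frac{7\alpha}{\delta}S+\frac{2P}{\delta\eta_1}=\frac S2+\frac{\gamma P}{7}.\tag{13}$$

*Step 3: short lags.* Put $a=\gamma\lambda_1$ and $g=\sum_{j=1}^qc_jy_j-F(r)$. Then (9) reads $\dot r=-ar+\gamma(g-\tilde p)$. As $r$ is bounded in the past,
$$r(t)=\gamma\int_0^\infty e^{-au}g(t-u)\,du-b(t),\qquad b(t)=\gamma\int_0^\infty e^{-au}\tilde p(t-u)\,du.$$
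The function $g$ is Lipschitz, and (11) gives $\|\dot g\|\le(\theta+\alpha\eta_1)Se^{-\sigma t}$ almost everywhere. Also, $\dot b=\gamma\tilde p-ab$ and $\|b\|\le\gamma Pe^{-\sigma t}/(a-\sigma)$. Hence, almost everywhere,
$$e^{\sigma t}\|\dot r\|\le\frac{\gamma(\theta+\alpha\eta_1)}{a-\sigma}S+\Big(1+\frac a{a-\sigma}\Big)\gamma P\le\frac S2+3\gamma P.\tag{14}$$
For the last inequality, note that $\lambda_1\ge\frac45\eta_1$ and $\gamma\eta_1\ge14$. These give $a-\sigma\ge\frac34\gamma\eta_1$, while $\theta+\alpha\eta_1\le(\frac15+\frac1{14})\eta_1$. Integrating (14) bounds the quotient in (10) by $S/2+3\gamma P$ when $t-s\le1$.

*Step 4: conclusion.* Steps 2 and 3 give $S\le S/2+3\gamma P$, so $S\le6\gamma P$. The first two bounds in (8) follow from (11). Finally, (9) and (11) give
$$e^{\sigma t}\|F(r)\|\le S\sum_{j=0}^qc_j2^j+P\le2^{q+4}P,$$
and $\|F(r)\|\ge\delta\omega\|r-x^*\|$ by (1). ∎

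An equilibrium $\psi^*$ is called exponentially stable *with rate $\sigma$* if $\|\psi(t)-\psi^*\|\le Ke^{-\sigma t}\|\psi(0)-\psi^*\|$ for some constant $K$.

**Theorem 1.** *Let Assumption 3 hold, and let $F$ be $C^1$ and globally Lipschitz. The following statements are equivalent.*

- *(a) The eigenvalues of $DF(x)$ stay at a positive distance from $(-\infty,0]$, uniformly in $x$.*
- *(b) Assumption 4 holds for some $\delta,\omega,\theta$.*
- *(c) There are a common linear law and $\sigma>0$ such that every $\Gamma_v$ has a Nash state that is globally exponentially stable with rate $\sigma$.*
- *(d) There are a common linear law and $\sigma>0$ such that every Nash state of every $\Gamma_v$ is locally exponentially stable with rate $\sigma$.*

*Proof.* (a)⇔(b). This is Lemma 2(4), since decreasing $\omega$ preserves (1).

(b)⇒(c). With $p=0$, (7) has the form (4) with order $q+1$, and its matrix $A$ annihilates the all-ones vector. Lemma 3 applied to the scalar map $x\mapsto\omega x$ shows that $A-\omega BC$ is Hurwitz. Every map $F-v$ satisfies Assumption 4 with the same constants, so Lemma 3 gives (c).

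(c)⇒(d). A globally attractive equilibrium is the only equilibrium.

(d)⇒(a). Write
$$\det(sI-A+\mu BC)=a(s)+\mu b(s),\tag{15}$$
where $a$ is monic of degree $d$, $a(0)=0$ and $\deg b<d$. A real monic Hurwitz polynomial has a positive constant term. Taking $\mu=\mu_0$ gives $b(0)>0$, so (15) is not Hurwitz for any real $\mu\le0$. This is the classical sign obstruction of integral control [24].

Any point $\bar x$ is a Nash equilibrium of $\Gamma_{F(\bar x)}$. By (d), the linearization $I\otimes A-DF(\bar x)\otimes BC$ has its spectrum in $\operatorname{Re}s\le-\sigma$. Triangularizing $DF(\bar x)$ shows that the roots of (15) lie in this half-plane for each eigenvalue $\mu$ of $DF(\bar x)$. By continuity, the same holds on the closure of the set of all such eigenvalues. This closure is compact and misses $(-\infty,0]$, which proves (a). ∎

**Remark 2.** Lemma 3 also covers uniform P-function games with nonempty closed convex action sets. Let $\Pi$ be the projection onto their product, and apply (7) to the normal map $\tilde F(r)=F(\Pi r)+\theta(r-\Pi r)$. Its zeros project to Nash equilibria [8].

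To verify Assumption 4, put $x=\Pi r$ and $w=\Delta\tilde F+\lambda\Delta r$, and take $\mu\le\theta$. Firm nonexpansiveness gives $\Delta x_i^Tw_i\ge\Delta x_i^T\Delta F_i$ for each $i$, so $\|w\|\ge\mu\|\Delta x\|$. Then $\theta\|\Delta r\|\le\|w\|+2\theta\|\Delta x\|\le3\theta\|w\|/\mu$, and Lemma 2(2) applies to the $2\theta$-Lipschitz map $\tilde F$.

### 3.2. Distributed Output-Based Algorithm

For player $i$, write $n=n_i$ and choose Hurwitz polynomials
$$s^n+k_ns^{n-1}+\dots+k_1,\qquad s^{n+1}+\beta_1s^n+\dots+\beta_{n+1}.$$
With the constants (5) and a gain $\varepsilon\ge1$, the algorithm of player $i$ is
$$\begin{aligned}
\dot r_i&=-\gamma\Big(\nabla_{x_i}J_i(x_i,\hat x^i_{-i})+\sum_{j=1}^qc_j(r_i-z_{ij})\Big),\\
\dot z_{ij}&=4^{-j}(r_i-z_{ij}),\qquad1\le j\le q,\\
u_i&=\varepsilon^nk_1r_i-\sum_{l=1}^n\varepsilon^{n+1-l}k_l\zeta_{il}-\zeta_{i,n+1},\\
\dot\zeta_{il}&=\zeta_{i,l+1}+\varepsilon^l\beta_l(x_i-\zeta_{i1})+\mathbf 1_{\{l=n\}}u_i,\qquad1\le l\le n+1,\\
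\dot{\hat x}^i_j&=-\varepsilon\Big(\sum_{k=1}^Na_{ik}(\hat x^i_j-\hat x^k_j)+a_{ij}(\hat x^i_j-x_j)\Big),\qquad1\le j\le N,
\end{aligned}\tag{16}$$
where $\zeta_{i,n+2}=0$ and $\hat x^i_{-i}$ collects the estimates $\hat x^i_j$ with $j\ne i$. The last line is the estimator of [1, 2], and $\zeta_i$ is an extended high-gain observer [25]. The players exchange the same signals as in [1].

**Theorem 2.** *Let Assumptions 1–4 hold. There is $\varepsilon_0\ge1$, depending only on $\mathcal G$, $\ell$ and the chosen polynomials, such that for every $\varepsilon\ge\varepsilon_0/\delta$ the closed loop (3), (16) has an equilibrium with $x=x^*$ that is globally exponentially stable with the rate $\sigma$ in (5).*

*Proof.* The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$. For each player, dropping the index $i$, put $\varphi=f(r,0,\dots,0,w)$ and
$$\begin{aligned}
\xi_1&=x-r,&\xi_l&=\varepsilon^{1-l}x^{(l-1)}\quad(2\le l\le n),\\
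\tilde\zeta_{n+1}&=\varepsilon^{-n}(\zeta_{n+1}-\varphi),&\tilde\zeta_l&=\varepsilon^{1-l}(\zeta_l-x^{(l-1)})\quad(1\le l\le n).
\end{aligned}$$
Let $\tilde f=\varepsilon^{1-n}(f-\varphi)$. Assumption 2 and $\varepsilon\ge1$ give $\|\tilde f\|\le\ell\|\xi\|$, and $\|\dot\varphi\|\le\ell\|\dot r\|$ almost everywhere. Substitution yields
$$\begin{aligned}
\dot\xi_l&=\varepsilon\xi_{l+1}-\mathbf 1_{\{l=1\}}\dot r\qquad(l<n),\\
\dot\xi_n&=-\varepsilon\sum_{l=1}^nk_l(\xi_l+\tilde\zeta_l)-\varepsilon\tilde\zeta_{n+1}+\tilde f-\mathbf 1_{\{n=1\}}\dot r,\\
\dot{\tilde\zeta}_l&=\varepsilon(\tilde\zeta_{l+1}-\beta_l\tilde\zeta_1)-\mathbf 1_{\{l=n\}}\tilde f\qquad(l\le n),\\
\dot{\tilde\zeta}_{n+1}&=-\varepsilon\beta_{n+1}\tilde\zeta_1-\varepsilon^{-n}\dot\varphi.
\end{aligned}$$
The estimation errors $\chi_j=\operatorname{col}(\hat x^1_j-r_j,\dots,\hat x^N_j-r_j)$ satisfy
$$\dot\chi_j=-\varepsilon((L+M_j)\otimes I_m)\chi_j+\varepsilon(M_j1_N)\otimes\xi_{j1}-1_N\otimes\dot r_j.$$

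Stack the variables $\tilde\zeta,\xi,\chi$ of all players, in this order, into $Z$. Then
$$\dot Z=\varepsilon HZ+\varrho,\qquad\|\varrho\|\le K_0(\|Z\|+\|\dot r\|).\tag{17}$$
The matrix $H$ is block triangular. Its diagonal blocks are Hurwitz by Lemma 1 and the choice of polynomials. Here and below, $K_0$ and $K_1$ depend only on $\mathcal G$, $\ell$ and the polynomials.

The variables $(r,z)$ obey (7) with $p_i=\nabla_{x_i}J_i(x_i,\hat x^i_{-i})-\nabla_{x_i}J_i(r)$, and $\|p\|\le\theta\|Z\|$. Let $Z_T=\sup_{0\le t<T}e^{\sigma t}\|Z(t)\|$, and let $P_0$ be the part of $P$ determined by the initial state. Lemma 3 gives
$$e^{\sigma t}\|\dot r(t)\|\le6\gamma(P_0+\theta Z_T),\qquad0\le t<T.$$
Since $\sigma<1$, variation of constants in (17) gives, for $\varepsilon_0$ large enough,
$$Z_T\le K_1\|Z(0)\|+\frac{K_1}{\varepsilon}\big((1+6\gamma\theta)Z_T+6\gamma P_0\big).$$
We have $1+6\gamma\theta\le19/\delta$. If also $\varepsilon_0\ge38K_1$, then for every $T$,
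$$Z_T\le2K_1\|Z(0)\|+12K_1\gamma P_0.$$

By Lemma 3, the vector with components $r-x^*$, $z_j-r$ and $Z$ is therefore bounded by a constant times its initial norm times $e^{-\sigma t}$. This vector is a bi-Lipschitz change of the closed-loop coordinates, and $x=x^*$ where it vanishes. ∎

**Remark 3.** The gain threshold $\varepsilon_0/\delta$ does not depend on $\kappa$, and $F$ need not be differentiable. The numerical constants in (5) are conservative. In particular, algorithms designed for monotone games are much faster when $\delta=1$.

### 3.3. Limits on the Rate and the Order

We now show that the form of the bounds (6) is essentially forced. Let $\delta\le1/4$ and $\kappa\ge2$. Put $l=\lfloor1/(4\delta)\rfloor$, $\vartheta=\pi/(6l)$ and
$$\Sigma=\{z\in\mathbb C:\ \omega\le|z|\le\theta,\ \ \vartheta\le|\arg z|\le\pi-\vartheta\}.$$
Let $W$ be a real normal matrix with spectrum in $\Sigma$, let $U$ have orthonormal columns in $\mathbb R^m$, and let $\xi$ be a unit vector. Consider the quadratic game
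$$J_i=x_i^TUW(U^Tx_{3-i}-\xi)+\frac\theta2\|(I-UU^T)x_i\|^2\qquad(i=1,2),\tag{18}$$
with $J_i=\frac\theta2\|x_i\|^2$ for $i>2$. Its equilibrium has $x_1^*=x_2^*=U\xi$ and $x_i^*=0$ for $i>2$.

The Jacobian of this game is orthogonally similar to $\operatorname{diag}\{W,-W,\theta I\}$, so it is normal with spectrum in $\Sigma\cup\{\theta\}$. Each eigenvalue $z$ satisfies $|z+\lambda|\ge\sin(\vartheta/2)(\omega+\lambda)$, and $\sin(\vartheta/2)\ge1/(4l)\ge\delta$. Hence (18) satisfies Assumptions 3 and 4.

In one *gradient round*, each player evaluates its gradient at one profile of its choice. Memory, computation and communication between rounds are unrestricted.

**Theorem 3.** *Consider games satisfying Assumptions 3 and 4 with given $\delta,\omega,\theta$.*

1. *There is an absolute constant $c$ such that, in every dimension, a sampled version of (7) reduces the distance to $x^*$ by any factor $\Lambda\ge2$ within $(5\kappa)^{c/\delta}\log\Lambda$ gradient rounds.*
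2. *Let $\delta\le1/4$ and $\kappa\ge2$, and let $m$ be sufficiently large in terms of $\delta$ and $\kappa$. Every deterministic algorithm that guarantees an output with $\|x-x^*\|\le\|x^*\|/2$ needs more than $\kappa^{1/(4\delta)}/6-1$ gradient rounds on some quadratic game.*

*Proof.* 1. Start with $z_j(0)=r(0)$, and hold $F(r)$ constant between samples of period $h=\delta/40$. This is (7) with $p(t)=F(r(h\lfloor t/h\rfloor))-F(r(t))$. By (8),
$$e^{\sigma t}\|p(t)\|\le6\gamma\theta he^{\sigma h}P\le P/2.$$
Thus $P\le2\|F(r(0))\|$ for every $T$, and
$$\|r(t)-x^*\|\le2^{q+5}(\kappa/\delta)e^{-\sigma t}\|r(0)-x^*\|.$$
So $1+(h\sigma)^{-1}\log(2^{q+5}\kappa\Lambda/\delta)$ rounds suffice, and (6) gives the claim.

2. We combine the resisting oracle of [26] with a potential-theoretic estimate of the kind used in [27]. Let $K\ge0$ be an integer with $K+1\le\kappa^{2l}/6$. Since $2l\ge1/(4\delta)$, it suffices to defeat every algorithm that uses $K$ rounds.

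*A polynomial bound.* Let $Q$ be a complex polynomial of degree at most $K+1$ with $|Q|\le1$ on $\Sigma$. The set $\Sigma$ contains the disk of radius $\theta/4$ about $3\mathrm i\theta/4$. The maximum principle outside that disk gives $|Q(z)|\le7^{K+1}$ for $|z|\le\theta$.

Let $\Omega=\{|z|<\theta\}\setminus\Sigma$, and consider the harmonic function
$$V(z)=2(\operatorname{Re}z^{2l}+\omega^{2l})/\theta^{2l}.$$
Every point of $\overline\Omega$ has modulus at most $\omega$ or lies within angle $\vartheta$ of the real axis. Since $2l\vartheta=\pi/3$, we have $V\ge0$ on $\overline\Omega$, and $V\ge1$ on $\overline\Omega\cap\{|z|=\theta\}$. Hence $\log|Q|\le(K+1)(\log7)V$ on $\partial\Omega$. By subharmonicity this also holds at $0$, where $V=2\kappa^{-2l}$. Thus $|Q(0)|\le7^{1/3}<2$.

By finite-dimensional duality, there are finitely many points $\mu_j\in\Sigma$ and numbers $\nu_j\in\mathbb C$ such that $\sum_j|\nu_j|<2$ and $Q(0)=\sum_j\nu_jQ(\mu_j)$ for all $Q$ of degree at most $K+1$. Let $W$ be the direct sum of the multiplications by $\mu_j$ on $\mathbb C\cong\mathbb R^2$. Let the $j$th block of $\xi$ have squared norm $|\nu_j|/\sum_k|\nu_k|$. The Cauchy–Schwarz inequality gives
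$$\|Q(W)\xi\|>1/2\quad\text{for all real }Q\text{ with }\deg Q\le K+1\text{ and }Q(0)=1.\tag{19}$$

*The adversary.* Put $\mathcal K_k=\operatorname{span}\{W\xi,\dots,W^k\xi\}$. By (19), $\xi$ is at distance more than $1/2$ from $\mathcal K_{K+1}$. In particular $\dim\mathcal K_{K+1}=K+1$, since otherwise this space would be invariant under $W$ and would contain $\xi$. Choose an orthonormal basis whose first $k$ vectors span $\mathcal K_k$ for every $k\le K+1$. In this basis, the columns $U_1,U_2,\dots$ of $U$ are chosen adaptively.

Before round $k$, the columns $U_1,\dots,U_k$ are fixed. The queries of players 1 and 2 in that round contain four relevant vectors of $\mathbb R^m$. We require all later columns to be orthogonal to these vectors, and then fix $U_{k+1}$. Since $U^T$ maps the four vectors into $\mathcal K_k$, the answers depend only on $U_1,\dots,U_{k+1}$.

After round $K$, choose the remaining columns orthogonal also to the outputs $x_1$ and $x_2$. All these choices are possible if $m$ exceeds the size of $W$ by $4K+2$. Then $U^Tx_i\in\mathcal K_{K+1}$, so $\|x_i-U\xi\|>1/2$ for $i=1,2$. As $\|x^*\|=\sqrt2$, the algorithm fails on this game. ∎

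**Theorem 4.** *Let $\delta\le1/20$, $\kappa>4$ and $m\ge2$. Suppose that a common linear law of order $d$ makes the Nash state asymptotically stable in every quadratic game satisfying Assumptions 3 and 4 with given $\delta,\omega,\theta$. Then*
$$d\ge\frac{\log(\kappa/4)}{48\,\delta\log(1/\delta)}.$$

*Proof.* Take $W$ in (18) to be multiplication by $\mu\in\Sigma$ on $\mathbb R^2$. It follows that (15) is Hurwitz for every $\mu\in\Sigma$. Since $\Sigma=-\Sigma$, the real rational function $G=a/b$ omits $\Sigma$ on the right half-plane. Moreover, $G(0)=0$ and $G(\infty)=\infty$. Hence there is an interval $\mathcal I\subset(0,\infty)$ on which $|G|$ passes from $2\omega$ to $\theta/2$ without leaving $[2\omega,\theta/2]$.

Fix $s\in\mathcal I$, and put $\rho=|G(s)|\sin\vartheta$ and $w=G(s)e^{2\mathrm i\vartheta}$. The disk of radius $\rho$ about $w$ lies in $\Sigma$. Thus $\rho/(G-w)$ is analytic and bounded by one on the right half-plane, and its derivative at $s$ has modulus at most $1/s$. Since $|G(s)-w|=2\rho$ and $l\ge5$, the function $E(s)=sG'(s)/G(s)$ satisfies
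$$|E(s)|\le4\sin\vartheta\le4\vartheta<1/2\qquad\text{on }\mathcal I.\tag{20}$$

On the other hand, $E(s)=\sum_z\pm\operatorname{Re}\frac s{s-z}$, where $z$ runs over the at most $2d$ roots of $a$ and $b$. A root $z=0$ contributes an integer. For $z\ne0$, put $u_z=|\log(s/|z|)|$. The corresponding term is within $2e^{-u_z}$ of an integer. Indeed, it is within $e^{-u_z}/(1-e^{-u_z})$ of $0$ or $\pm1$ when $u_z\ge1$, and $2e^{-u_z}>1/2$ otherwise.

By (20), $|E(s)|$ equals the distance from $E(s)$ to the integers. Therefore
$$|E(s)|\le\sum_{z\ne0}\min\{4\vartheta,2e^{-u_z}\}\qquad\text{on }\mathcal I.$$
Integration with respect to $ds/s$ gives
$$\log(\kappa/4)\le16\,d\,\vartheta\log\frac{e}{2\vartheta}.$$
The result follows from $2\delta\le\vartheta\le3\delta$. ∎

By (6), the law (7) has order at most $2+15\delta^{-1}\log(5\kappa)$. Theorem 4 shows that no fixed order can replace it on all sectorial games.

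## 4. Examples

Both examples are verified analytically.

*Example 1: a cyclic game.* Let $N=3$, $m=1$ and
$$J_i=\tfrac12x_i^2+b\,x_i\tanh x_{i+1},\qquad b>2,$$
with indices modulo 3. The eigenvalues of $DF(x)$ are $1+\rho$ and $1+\rho e^{\pm2\pi\mathrm i/3}$, where $\rho=b\prod_i(\cosh x_i)^{-2/3}$.

At the equilibrium $x^*=0$, two eigenvalues have real part $1-b/2<0$. So the game is not monotone, and gradient play with a common gain is unstable. However, all eigenvalues stay at distance at least $\sqrt3/2$ from $(-\infty,0]$. By Lemma 2(4) and Theorem 2, for every $b$ the algorithm (16) can be tuned to give global exponential convergence, for any players and digraph satisfying Assumptions 1 and 2.

*Example 2: a game that unequal gains do not stabilize.* Let $N=2$, $m=4$ and
$$J_1=x_1^TWx_2,\qquad J_2=x_2^TWx_1,\qquad W=\operatorname{diag}\{R,\kappa R\},$$
where $R$ is the planar rotation by $\pi/4$ and $\kappa\ge2$.

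Gradient play with gains $\gamma_1,\gamma_2>0$ has the eigenvalue $\sqrt{\gamma_1\gamma_2}\,e^{\mathrm i\pi/4}$, so it is always unstable. Taking $\Delta x_2=0$ shows that $F$ is not a P-function. Taking $\Delta x=(v,-v)$ with $v$ in the first block shows that any cohypomonotonicity or weak Minty constant $\rho$ has $\rho\theta\ge\kappa/\sqrt2>1$.

The Jacobian is normal, with eigenvalues $\pm e^{\pm\mathrm i\pi/4}$ and $\pm\kappa e^{\pm\mathrm i\pi/4}$. Hence Assumption 4 holds with $\omega=1$, $\theta=\kappa$ and $\delta=\sin(\pi/8)$. Theorem 2 applies, with a time constant polynomial in $\kappa$.

## 5. Conclusions

For $C^1$ Lipschitz pseudo-gradients, the only obstruction to uniformly exponential Nash equilibrium seeking by a common linear law is Jacobian spectrum that meets or approaches the nonpositive real axis. When this obstruction is absent, a law with geometrically spaced memories converges globally. It can be implemented by output feedback for high-order players with Lipschitz dynamics over any strongly connected digraph. For small margin $\delta$, the dimension-free deterministic gradient complexity has exponent of order $1/\delta$ in the condition number. The sharp constant in this exponent, and the exact condition when players may use different laws, are not determined here.
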